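# A Fourier profile likelihood for selecting between semiparametric and singular models

Claude

*Autonomous unpublished manuscript*

**Abstract** Model selection by a distance between characteristic functions (CFs) needs no likelihood, but in general it gives up efficiency and Wilks' theorem. We show that a single discrepancy, computed from CFs and independent of the model and the sample size, recovers both in classes of models that have no usable likelihood. The main result is a quadratic expansion of the profiled discrepancy under correct specification. It assumes a deterministic flatness and identifiability condition on the CFs of the model, and a pregaussian set of normalized scores. Nuisance parameters may be infinite dimensional or nonregular, and the parameters of interest may lie on a boundary or be unidentified. Wilks and Chernoff type theorems follow, and so does semiparametric efficiency under a condition on the tangent space. For misspecified models with well separated, unique projections, the selection statistic is asymptotically normal. For the two-component location mixture with unknown symmetric component, we obtain an estimator that is efficient at unimodal components with finite Fisher information, and the limit law of a test of one component against two.

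**Keywords** Empirical characteristic function · Model selection · Semiparametric efficiency · Wilks' theorem · Loss of identifiability

## 1 Introduction

Given a sample and two models $\mathcal F$ and $\mathcal G$, we want to decide which model is closer to the population. Vuong (1989) measured closeness by the Kullback–Leibler divergence, $\mathrm{KL}(R,\nu)=\int\log(\mathrm dR/\mathrm d\nu)\,\mathrm dR$. To reach models whose likelihood is intractable or irregular, Jiménez-Gamero et al. (2016) used instead the distance

$$\|c_1-c_2\|=\Big\{\int|c_1(t)-c_2(t)|^2\,\mathrm dW(t)\Big\}^{1/2}\tag{1}$$

between characteristic functions (CFs). Their theory covers identifiable parametric families. They observe that their statistic for nested models is not asymptotically distribution free, even under correct specification. They leave open the comparison with the likelihood and the extension to semiparametric models.

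These questions are most pressing when there is no likelihood to fall back on. Take the densities $(1-p)f(x-\xi)+pf(x-\xi-m)$, with $f$ symmetric and otherwise unknown. The likelihood is unbounded, and $m$ is unidentified when $p=0$. Yet the model imposes a simple equation on the CF. We ask whether the CF can deliver the conclusions of likelihood theory in such models.

Write $D(\nu,\mathcal F)$ for the distance (1) from the CF of a distribution $\nu$ to $\mathcal F$. Fix any $\kappa>0$ and let

$$\rho(s)=\max_{0\le r\le 1/4}\,(rs-\kappa r^3/3),\qquad s\ge0.$$

Thus $\rho(s)=\frac23\kappa^{-1/2}s^{3/2}$ for $s\le\kappa/16$, and $\rho$ continues linearly. We study the discrepancy

$$K(R,\mathcal F)=\inf_\nu\big\{\mathrm{KL}(R,\nu)+\rho(D(\nu,\mathcal F))\big\},\tag{2}$$

where $\nu$ ranges over all distributions. At the empirical distribution $P_n$ of $X_1,\dots,X_n$, Lemma 1 below shows that

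$$K(P_n,\mathcal F)=\min_{\pi_j>0,\ \sum\pi_j=1}\Big\{-\frac1n\sum_{j=1}^n\log(n\pi_j)+\rho\Big(\inf_{z\in\mathcal F}\Big\|\sum_{j=1}^n\pi_je^{\mathrm it'X_j}-z\Big\|\Big)\Big\}.$$

The model therefore enters only through a least squares fit to a reweighted empirical CF.

Our main result, Theorem 1, is that $-nK(P_n,\cdot)$ has the quadratic expansion of a profile log-likelihood. It holds for correctly specified models that satisfy a flatness and identifiability condition (Assumption 1) and have pregaussian normalized scores (Assumption 2). No density, score or nuisance parameter has to be estimated at a prescribed rate. The limit laws are those of a Gaussian likelihood ratio, for every fixed $\kappa$.

The ingredients of (2) are known. Its first term is the empirical likelihood of Owen (1988), and Bartolucci (2007) relaxed the constraint in that method by a quadratic penalty. Infimal convolutions of a divergence with a weak distance appear in Birrell et al. (2022), in Glaser et al. (2021) and, with general powers of the Wasserstein distance, in Terjék (2021). A cubic penalty that selects its own ridge parameter is familiar from Nesterov and Polyak (2006). Our contribution is the distribution theory.

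For regular parametric models, Feuerverger and McDunnough (1981) approach efficiency by using many values of the CF. Carrasco and Florens (2000), Chaussé (2011) and Carrasco and Kotchoni (2017) attain it with a regularization parameter tending to zero, and Kaji et al. (2023) attain it with a sufficiently rich sieve of discriminators. Empirical likelihood is efficient under finitely many moment restrictions (Qin and Lawless 1994), and under a suitably growing number of them (Donald et al. 2003).

The form of our expansion is that of Murphy and van der Vaart (2000). They need a likelihood, least favourable submodels and a no-bias condition on the nuisance estimator. Likelihood ratios under loss of identifiability are treated by Liu and Shao (2003) and, with infinite dimensional nuisance parameters, by Song et al. (2009). In model selection, Liao and Shi (2020) obtain normal limits for semiparametric models by means of sieves. Brück et al. (2023) obtain them for kernel distances by perturbing the statistic. We know of no earlier Wilks or Chernoff theorem for a fixed CF discrepancy in semiparametric or singular models.

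Section 2 gives the expansion and its consequences for estimation. Section 3 treats separate, overlapping and nested models. Section 4 verifies the assumptions in three examples, and Section 5 concludes. All proofs are in Section 6.

We use the following notation. The observations are independent with law $P$ on $\mathbb R^d$, and $Rf=\int f\,\mathrm dR$. The weight $W$ is a probability measure with a positive even density. The space $\mathcal H$ is the real Hilbert space of functions $z\in L^2(W)$ with $z(-t)=\overline{z(t)}$. A *model* is any nonempty subset of $\mathcal H$, so it may be a set of CFs or the solution set of an equation imposed on the CF. We identify a distribution with its CF and put

$$e_x(t)=e^{\mathrm it'x},\qquad c_\nu=\int e_x\,\mathrm d\nu(x),\qquad c=c_P,\qquad \bar e_x=e_x-c.$$

The centred functions in $L^2(P)$ form the space $L_0^2$, with inner product $\langle\cdot,\cdot\rangle_P$ and norm $\|\cdot\|_P$. The centred Gaussian process on $L^2_0$ with covariance $\langle\cdot,\cdot\rangle_P$ is denoted by $Z$. Outer probability is understood where needed.

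## 2 Minimum $K$ estimators

We first describe the minimizer in (2) when the model is an affine subspace.

**Lemma 1** *Let $R$ be a distribution, $z\in\mathcal H$, and $\Pi$ the orthogonal projection onto a closed subspace $\mathcal N\subseteq\mathcal H$. Put $J(\nu)=\mathrm{KL}(R,\nu)+\rho(\|\Pi(c_\nu-z)\|)$. Then $\min J$ exists and equals the maximum of*

$$\Lambda(R,z;a,b)=R\log w+1-b-\langle a,z\rangle-\kappa\|a\|^3/3,\qquad w(x)=b+\langle a,e_x\rangle,\tag{3}$$

*over $a\in\mathcal N$ with $\|a\|\le1/4$ and $|b-1|\le1/4$. For any maximizer $(a,b)$, the measure $\mathrm d\nu_*=\mathrm dR/w$ is a distribution, $w=1+\langle a,e-c_{\nu_*}\rangle$, and*

$$J(\nu)\ge J(\nu_*)+D^2(\nu,\nu_*)/4\quad\text{for all }\nu.\tag{4}$$

*If $y=\Pi(c_{\nu_*}-z)$ satisfies $\|y\|\le\kappa/16$, then $y=\kappa\|a\|a$.*

The case $\mathcal N=\mathcal H$ describes $K(R,z)$, and $K(R,\mathcal F)=\inf_{z\in\mathcal F}K(R,z)$. Pinsker's inequality gives $\mathrm{KL}(R,\nu)\ge D^2(R,\nu)/2$. Hence, with $D=D(R,\mathcal F)$,

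$$\min\{D^2/8,\ \rho(D/2)\}\le K(R,\mathcal F)\le\rho(D).\tag{5}$$

Now let the model be a union of *slices* $\mathcal F_\tau$, $\tau\in\mathcal T$. The index $\tau$ is the parameter of interest, and the nuisance parameter runs through each slice. If the model contains $P$, then by (5) any part of it at positive distance from $P$ is irrelevant with probability tending to one. Such parts may be discarded before the assumptions are checked.

Let $\mathcal N$ be a closed subspace of $\mathcal H$, with orthogonal projection $\Pi$. It will play the role of the normal space to the slices. Define $B:\mathcal N\to L^2_0$ by

$$Ba=\langle a,\bar e\rangle,\qquad\text{so that}\qquad B^*v=\Pi P(v\bar e).$$

Let $\mathcal S$ be the closure of the range of $B$, and let $S_0$ be the orthogonal projection of $L^2_0$ onto $\mathcal S$. Note that $\mathcal S^\perp=\ker B^*$.

**Assumption 1** There are a subspace $\mathcal N$ and scores $u_\tau\in\mathcal S$, with $u_{\tau_0}=0$ for some $\tau_0$, such that:

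(a) For a nondecreasing function $\omega$ with $\omega(0+)=0$,

$$\Big|D(\nu,\mathcal F_\tau)-\|\Pi(c_\nu-c)-B^*u_\tau\|\Big|\le\omega(r)\,r^{3/2},\qquad r=D(\nu,P)+\|u_\tau\|_P,$$

for all $\tau$ and all distributions $\nu$ such that $r$ is below some fixed positive number.

(b) $\inf\{D(P,\mathcal F_\tau):\|u_\tau\|_P\ge\varepsilon\}>0$ for each $\varepsilon>0$.

Part (a) says that near $P$ the slices look like parallel affine subspaces. It implies correct specification, in the sense that $D(P,\mathcal F_{\tau_0})=0$.

For $V\subseteq L^2_0$, put $\gamma(V)=E\sup_{v\in V}|Z(v)|$. We call $V$ *pregaussian* if it is totally bounded and $\gamma(\{v-v':v,v'\in V,\ \|v-v'\|_P\le\delta\})\to0$ as $\delta\to0$. By Dudley's entropy bound, every Lipschitz image of a bounded subset of a Euclidean space is pregaussian.

**Assumption 2** The set $V=\{u_\tau/\|u_\tau\|_P:u_\tau\neq0\}$ is pregaussian.

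For $\lambda>0$ define

$$S_\lambda=B(B^*B+\lambda)^{-1}B^*,\qquad Z_n(v)=\sqrt n\,P_n(S_{1/\sqrt n}\,v).$$

These objects serve only in the analysis. Let $\hat\nu_\tau$ attain the minimum in $K(P_n,\mathcal F_\tau)$. Below, $S_0$ acts on the $\mathcal H$-valued function $\bar e$ coordinatewise.

**Theorem 1** *Suppose that Assumptions 1 and 2 hold.*

(a) *$Z_n$ converges in law to $Z$ in $\ell^\infty(V)$, and $Z_n(v)=\sqrt nP_nv+o_P(1)$ for each $v\in\mathcal S$.*

(b) *For every sequence $\varepsilon_n\to0$, uniformly over $\tau$ with $\|u_\tau\|_P\le\varepsilon_n$,*

$$n\{K(P_n,\mathcal F_{\tau_0})-K(P_n,\mathcal F_\tau)\}=\sqrt nZ_n(u_\tau)-\frac n2\|u_\tau\|_P^2+o_P(1+n\|u_\tau\|_P^2),\tag{6}$$

*and, in the norm of $\mathcal H$,*

$$c_{\hat\nu_\tau}-c=P_n(\bar e-S_0\bar e)+P(u_\tau\bar e)+o_P(n^{-1/2}+\|u_\tau\|_P).\tag{7}$$

*Remark 1* The identity $y=\kappa\|a\|a$ in Lemma 1 explains the exponent $3/2$. The number $\kappa\|a\|$ acts as a ridge parameter for the covariance operator $B^*B$. It tends to zero, so no information is lost in the limit. It is also proportional to the size of the multiplier $a$, which keeps the nonlinear terms negligible whatever the spectrum of $B^*B$.

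**Corollary 1** *Suppose that Assumption 1 holds with $\tau=\theta\in\Theta\subseteq\mathbb R^k$, $\theta_0$ interior to $\Theta$, and $u_\theta=(\theta-\theta_0)'\ell$, where $I=P\ell\ell'$ is nonsingular. Let $\hat\theta$ minimize $K(P_n,\mathcal F_\theta)$ up to $o_P(1/n)$.*

(a) *We have*

$$\sqrt n(\hat\theta-\theta_0)=I^{-1}\sqrt nP_n\ell+o_P(1),$$

$$\sqrt n(c_{\hat\nu_{\hat\theta}}-c)=\sqrt nP_n\{\bar e-S_0\bar e+P(\bar e\ell')I^{-1}\ell\}+o_P(1).$$

(b) *Suppose that there are distributions $Q_\theta\in\mathcal F_\theta$, with $Q_{\theta_0}=P$, that are differentiable in quadratic mean at $\theta_0$ with score $s$. Then $\ell=S_0s$. The score of every path through $P$ in $\mathcal F_{\theta_0}$ that is differentiable in quadratic mean lies in $\mathcal S^\perp$. If these nuisance scores span a dense subspace of $\mathcal S^\perp$, then $\ell$ is the efficient score, and both expansions in* (a) *have the efficient influence function.*

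Efficiency is meant in the sense of van der Vaart (1998, Sects. 25.3 and 25.4).

## 3 Model selection

### 3.1 Statement of the problem and main results

Let $\Delta(R)=K(R,\mathcal G)-K(R,\mathcal F)$. We test $H_0:\Delta(P)=0$ against $H_{1F}:\Delta(P)>0$ or $H_{1G}:\Delta(P)<0$. The first result allows misspecification and requires no smoothness.

**Assumption 3** All minimizing sequences of $z\mapsto K(P,z)$ over $\mathcal F$ converge in $\mathcal H$ to one point $z_F$. The same holds for $\mathcal G$, with limit $z_G$.

Let $w_F$ be the function $w$ of Lemma 1 for $K(P,z_F)$. Let $\hat w_F$ be the one for $K(P_n,\hat z_F)$, where $\hat z_F$ minimizes $K(P_n,\cdot)$ over $\mathcal F$ up to $1/n$. Define $w_G$ and $\hat w_G$ in the same way. Let $\sigma^2$ be the variance of $\log(w_G/w_F)$ under $P$, and $\hat\sigma^2$ the sample variance of $\log(\hat w_G/\hat w_F)$.

**Theorem 2** (a) *For all $P$ and $n$, $E\sup_{\mathcal F}|K(P_n,\mathcal F)-K(P,\mathcal F)|\le4/\sqrt n$, where the supremum is over all models.*

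(b) *Under Assumption 3, $\sqrt n\{\Delta(P_n)-\Delta(P)\}\xrightarrow{\mathcal L}N(0,\sigma^2)$ and $\hat\sigma^2\xrightarrow{P}\sigma^2$.*

(c) *If in addition $H_0$ holds, $P$ has support $\mathbb R^d$ and $z_F\ne z_G$, then $\sigma^2>0$.*

When both models contain $P$, the variance vanishes and Theorem 1 takes over. We say that sets $A_n\subseteq L^2_0$ converge to $A$ if two conditions hold: every point of $A$ is a limit of points $v_n\in A_n$, and every cluster point of a sequence $v_n\in A_n$ lies in $A$.

**Theorem 3** *Suppose that Assumptions 1 and 2 hold. Let $\mathcal F$ and $\mathcal G$ be the unions of the slices indexed by $\mathcal T_F$ and $\mathcal T_G$, both of which contain $\tau_0$. Suppose that $\{\sqrt nu_\tau:\tau\in\mathcal T_F\}$ and $\{\sqrt nu_\tau:\tau\in\mathcal T_G\}$ converge to cones $\mathcal C_F$ and $\mathcal C_G$. Then*

$$2n\Delta(P_n)=\sup_{v\in\mathcal C_F}\{2Z_n(v)-\|v\|_P^2\}-\sup_{v\in\mathcal C_G}\{2Z_n(v)-\|v\|_P^2\}+o_P(1),$$

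*and $2n\Delta(P_n)$ converges in law to the same difference with $Z$ in place of $Z_n$.*

This is the Gaussian likelihood ratio limit that Chernoff (1954) found for finite dimensional likelihoods.

### 3.2 Separate models

Select $\mathcal F$ if $\sqrt n\Delta(P_n)>z_{1-\alpha/2}\hat\sigma$ and select $\mathcal G$ if $\sqrt n\Delta(P_n)<-z_{1-\alpha/2}\hat\sigma$, where $z_{1-\alpha/2}$ is the standard normal quantile. The rule is consistent by Theorem 2(a), because $\hat\sigma$ is bounded. Under Assumption 3 it has asymptotic level $\alpha$ whenever $\sigma^2>0$. By Theorem 2(c), this is so if the models have disjoint closures and $P$ has full support.

### 3.3 Overlapping models

The preceding rule remains valid when $\sigma^2>0$. In the setting of Theorem 3, suppose that $\mathcal C_F$ and $\mathcal C_G$ are finite dimensional linear spaces. Replacing $\mathcal C_G$ by $\mathcal C_F\cap\mathcal C_G$ can only increase the limit. Hence the Chi-square quantile with $\dim\mathcal C_F-\dim(\mathcal C_F\cap\mathcal C_G)$ degrees of freedom, if this number is positive, is an asymptotically conservative critical value for selecting $\mathcal F$.

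### 3.4 Nested models

**Corollary 2** *In the setting of Corollary 1, let $\mathcal F=\bigcup_{\theta\in\Theta}\mathcal F_\theta$ and $\mathcal G=\bigcup_{\theta\in\Theta_0}\mathcal F_\theta$. Suppose that $\theta_0\in\Theta_0\subset\Theta$ and that, near $\theta_0$, the set $\Theta_0$ is a $C^1$ submanifold of dimension $k_0<k$. If $v_1,\dots,v_{k-k_0}$ is an orthonormal basis of $\mathcal C_F\ominus\mathcal C_G$, then*

$$2n\Delta(P_n)=\sum_{j=1}^{k-k_0}(\sqrt nP_nv_j)^2+o_P(1)\xrightarrow{\mathcal L}\chi^2_{k-k_0}.$$

Thus one selects $\mathcal F$ when $2n\Delta(P_n)$ exceeds a Chi-square quantile, and no eigenvalues have to be estimated. The representation persists under contiguous alternatives. Under the conditions of Corollary 1(b), the test therefore has the local power of the efficient score test.

## 4 Some examples

### 4.1 Example 1: smooth CFs with nonregular nuisance parameters

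**Proposition 1** *Let $\mathcal F_\theta=\{c(\theta,\beta):\|\beta\|\le\varepsilon\}$ for $|\theta-\theta_0|\le\varepsilon$, where $\beta$ lies in a Hilbert space. Suppose that*

$$c(\theta,\beta)=c+(\theta-\theta_0)'P(s\bar e)+L\beta+O(|\theta-\theta_0|^2+\|\beta\|^2)\quad\text{in }\mathcal H,$$

*where $s\in(L^2_0)^k$ and the linear map $(h,\beta)\mapsto h'P(s\bar e)+L\beta$ is bounded and bounded below. Then, for small $\varepsilon$, the hypotheses of Corollary 1 hold with $\mathcal N=(\operatorname{range}L)^\perp$ and $\ell=S_0s$.*

Jiménez-Gamero et al. (2016, Sect. 6.1) use truncated laws to show that Vuong's conditions can fail. Consider a normal law with unknown mean and variance $\theta$, truncated on the left at $x_0+\beta$, with all parameters in a compact set that has the true value in its interior. The second derivatives of its CF in the parameters are locally $O(1+|t|)$. So the expansion in Proposition 1 holds if $\int t^2\mathrm dW<\infty$.

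The range of $L$ is spanned by $e_{x_0}-c$, the transform of a measure with an atom. It therefore contains no nonzero $P(v\bar e)$. It follows that the linear map is injective, that $\mathcal S=L_0^2$, and that $\ell=s$. Hence $\hat\theta$ is as efficient as if the truncation point were known, and Corollary 2 applies.

### 4.2 Example 2: singular families of distributions

For a distribution $Q$, let $Q^a+Q^\perp$ be its Lebesgue decomposition with respect to $P$, and put

$$h_Q^2=\int(\sqrt{\mathrm dQ}-\sqrt{\mathrm dP})^2,\qquad u_Q=2\big(\sqrt{\mathrm dQ^a/\mathrm dP}-1\big)+h_Q^2.$$

**Proposition 2** *Consider a family of distributions containing $P$, in which $D(Q,P)\to0$ implies $h_Q\to0$ and $Q^\perp(\mathbb R^d)=o(h_Q^2)$. For small $\varepsilon$, Assumption 1 holds for the slices $\{Q\}$ with $h_Q\le\varepsilon$, with $\mathcal N=\mathcal H$ and scores $u_Q$. If Assumption 2 also holds and $\sqrt nu_{Q_n}$ converges in $L^2_0$ along a sequence of these slices, then*

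$$n\{K(P_n,P)-K(P_n,Q_n)\}-\sum_{j=1}^n\log\frac{\mathrm dQ_n^a}{\mathrm dP}(X_j)\xrightarrow{P}0.$$

No parametrization is involved here. Theorem 3 then gives limits of the type found by Liu and Shao (2003) for likelihood ratios. Their conditions on the normalized scores include the Donsker property, whereas we need only a pregaussian set.

### 4.3 Example 3: a semiparametric mixture

Let $d=1$ and $\int t^6\mathrm dW<\infty$. Consider the densities

$$(1-p)f(x-\xi)+pf(x-\xi-m),\tag{8}$$

where $f$ is an unknown even density. The parameter $\theta=(\xi,p,m)$ ranges over $\Theta=[-A,A]\times[0,\bar p]\times\mathcal M$, where $0<\bar p<1/2$ and $\mathcal M\subset\mathbb R\setminus\{0\}$ is compact.

This model was studied by Bordes et al. (2006) and Hunter et al. (2007). Its CF is $M_\theta\chi$, where $\chi$ is real and $M_\theta(t)=e^{\mathrm it\xi}(1-p+pe^{\mathrm itm})$. Butucea and Vandekerkhove (2014) used this structure to construct a $\sqrt n$-consistent estimator. Following their idea, let

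$$\varphi_\theta(t)=t\xi+\arg(1-p+pe^{\mathrm itm}),\qquad \mathcal F_\theta=\{z\in\mathcal H:e^{-\mathrm i\varphi_\theta}z\text{ is real}\}.$$

Then $D(\nu,\mathcal F_\theta)=\|\operatorname{Im}(e^{-\mathrm i\varphi_\theta}c_\nu)\|$. Let $\mathcal F$ be the union of all slices, and $\mathcal G$ the union of those with $p=0$.

**Theorem 4** *Let $P$ have density (8) with parameter $\theta_0=(\xi_0,p_0,m_0)$, where $f$ has finite Fisher information for location.*

(a) *If $\theta_0$ is interior to $\Theta$, then Corollary 1*(a) *applies, and so does Corollary 2 for every smooth $\Theta_0$ through $\theta_0$. If $f$ is also unimodal, then $\hat\theta$ is semiparametrically efficient in the model where $f$ ranges over all even densities.*

(b) *Let $p_0=0$, $|\xi_0|<A$ and $f>0$, and take $\xi_0$ as the origin. Put*

$$s_0=-\frac{f'}f,\qquad s_m(x)=\frac{f(x-m)-f(x+m)}{2f(x)},\quad m\in\mathcal M.$$

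*Suppose that $m\mapsto s_m$ is Lipschitz from $\mathcal M$ to $L^2(P)$, as it is for normal $f$. Let $\tilde s_m$ be the normalized component of $s_m$ orthogonal to $s_0$. Then*

$$2n\Delta(P_n)\xrightarrow{\mathcal L}\sup_{m\in\mathcal M}\big(\max\{Z(\tilde s_m),0\}\big)^2.$$

We are not aware of an earlier estimator proved to be efficient in model (8) under conditions as weak as those in (a). Part (b) combines an infinite dimensional nuisance parameter, a boundary and an unidentified parameter.

## 5 Conclusions

The discrepancy (2) is computed from CFs and can be estimated at rate $n^{-1/2}$ simultaneously for all models. Under Assumptions 1 and 2 it also behaves as a profile log-likelihood, even when the model has no usable likelihood.

The results have limits. The limit theorems are pointwise in $P$. The degenerate case $\sigma^2=0$ is treated only under correct specification. Nuisance parameters may have infinite information, but the parameters of interest must have square integrable scores. Finally, we have not studied the finite sample effect of $\kappa$ and $W$, or the estimation of the limit law in Theorem 4(b).

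## 6 Proofs

*Proof of Lemma 1* On the feasible set, $1/2\le w\le3/2$. The function (3) is concave and continuous on a closed, bounded and convex set, so it has a maximizer $(a,b)$.

The derivative in $b$ is $R(1/w)-1$. It is nonnegative at $b=3/4$ and nonpositive at $b=5/4$, so it vanishes at the maximizer. Hence $\nu_*$ is a distribution, and $\nu_*w=1$ gives $b=1-\langle a,c_{\nu_*}\rangle$.

The first order condition in $a$ is $\langle y-\kappa\|a\|a,a'-a\rangle\le0$ for all feasible $a'$. So $a$ maximizes the concave function $\langle a',y\rangle-\kappa\|a'\|^3/3$, whose maximum is $\rho(\|y\|)$. It follows that $a$ has the direction of $y$ and that

$$\|a\|=\min\{(\|y\|/\kappa)^{1/2},1/4\}.$$

This proves the last assertion, and shows that $J(\nu_*)=\Lambda(R,z;a,b)$.

For any $\nu$,

$$\rho(\|\Pi(c_\nu-z)\|)\ge\langle a,c_\nu-z\rangle-\kappa\|a\|^3/3=\rho(\|y\|)+\nu w-1.$$

Write $\mathrm d\nu=q\,\mathrm d\nu_*+\mathrm d\nu^\perp$, with $\nu^\perp$ singular. Then

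$$J(\nu)-J(\nu_*)\ge\int(q-1-\log q)\,w\,\mathrm d\nu_*+\nu^\perp w\ge\tfrac12\mathrm{KL}(\nu_*,\nu).$$

Pinsker's inequality now gives (4). □

The proof of Theorem 1 rests on two lemmas. Put

$$\Omega_n=3+\sqrt n\|P_n\bar e\|+\sqrt n\|(P_n-P)(\bar e\otimes\bar e)\|_{HS},$$

where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. Since $\|\bar e_x\|\le2$, we have $\Omega_n=O_P(1)$.

The operator $B$ is Hilbert–Schmidt and $\|B\|\le1$. Let $\sigma_1\ge\sigma_2\ge\dots$ be its positive singular values, with $Bh_j=\sigma_j\zeta_j$. Here the $h_j$ are orthonormal and the $\zeta_j$ form an orthonormal basis of $\mathcal S$. Let $S^{(J)}$ be the projection onto the span of $\zeta_1,\dots,\zeta_J$.

The first lemma controls the smoothed empirical process for all ridge parameters at once. That smoothing can weaken a Donsker condition to a pregaussian one was noticed, for kernel smoothing, by Radulović and Wegkamp (2000).

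**Lemma 2** *There is a universal constant $C$ such that, for every $U\subseteq L^2_0$,*

$$E\Big\{\Omega_n^{-1}\sup_{v\in U,\ \lambda\ge n^{-1/2}}\sqrt n\,|P_n(S_\lambda v)|\Big\}\le C\gamma(U).$$

*Proof* We use Talagrand's comparison theorem (Talagrand 2005, Sect. 2.1). It states the following. Let $G$ be a centred Gaussian process with canonical distance $d_G$. If a process $Y$ satisfies $\Pr\{|Y(h)-Y(h')|>\sqrt x\,d_G(h,h')\}\le2e^{-x}$ for all $x>0$, then $E\sup|Y(h)-Y(h')|\le CE\sup G$.

Let $\lambda_0=n^{-1/2}$. For $h\in\mathcal N$, put

$$\|h\|_n^2=\|Bh\|_P^2+\lambda_0\|h\|^2,\qquad Y(h)=\Omega_n^{-1}\sqrt nP_n(Bh).$$

The function $Bh$ is centred, has variance at most $\|h\|_n^2$, and is bounded by $2\|h\|\le2n^{1/4}\|h\|_n$. For $x\le\sqrt n$, Bernstein's inequality shows that, with probability at least $1-2e^{-x}$,

$$\sqrt n|P_n(Bh)|\le\big(\sqrt{2x}+\tfrac23xn^{-1/4}\big)\|h\|_n\le3\sqrt x\,\|h\|_n.$$

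For $x>\sqrt n$ we have surely $|Y(h)|\le\|h\|\le\sqrt x\|h\|_n$. Since $Y$ is linear, it satisfies the increment condition for the norm $\|\cdot\|_n$.

Apply the comparison theorem to the set consisting of $0$ and the vectors $h=(B^*B+\lambda)^{-1}B^*v$, with $v\in U$ and $\lambda\ge\lambda_0$. On this set, a Gaussian process with canonical distance given by $\|\cdot\|_n$ is

$$G(h)=\sum_jb_j(\lambda)\langle v,\zeta_j\rangle_PZ(\zeta_j),\qquad b_j(\lambda)=\Big(\frac{\sigma_j^2}{\sigma_j^2+\lambda}\cdot\frac{\sigma_j^2+\lambda_0}{\sigma_j^2+\lambda}\Big)^{1/2}.$$

For $\lambda\ge\lambda_0$, the numbers $b_j(\lambda)$ lie in $[0,1]$ and are nonincreasing in $j$. Summation by parts gives $|G(h)|\le\sup_J|Z(S^{(J)}v)|$. Lévy's maximal inequality for sums of independent symmetric random vectors then gives

$$E\sup|G|\le2\sup_J\gamma(S^{(J)}U).$$

By Jensen's inequality for conditional expectations, orthogonal projections do not increase $\gamma$. So the right side is at most $2\gamma(U)$. □

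The second lemma treats exactly flat slices. For $u\in\mathcal S$ put

$$J_u(\nu)=\mathrm{KL}(P_n,\nu)+\rho(\|\Pi(c_\nu-c)-B^*u\|),\qquad k_n(u)=\min J_u,\qquad\eta=n^{-1/2}+\|u\|_P.$$

Let $\nu_u$, $a_u$ and $y_u$ be given by Lemma 1 with $R=P_n$ and $z=c+B^*u$. Put $\lambda_u=\max\{\kappa\|a_u\|,\eta\}$.

**Lemma 3** *For each $M$ there are $C$ and $\eta_0>0$, depending only on $M$ and $\kappa$, with the following property. If $\Omega_n\le M$ and $\eta\le\eta_0$, then*

$$\|y_u\|\le C\eta,\qquad k_n(u)\le C\eta^{3/2},\qquad n^{-1/2}\le\lambda_u\le C\eta^{1/2}.$$

*Moreover, for all $v\in L^2_0$ and $h\in\mathcal H$, with $f=\langle h,\bar e\rangle$,*

$$\big|\langle v,Ba_u\rangle_P-P_n(S_{\lambda_u}v)+\langle v,S_{\lambda_u}u\rangle_P\big|\le C\eta^{5/4}\|v\|_P,\tag{9}$$

$$\big|\langle h,c_{\nu_u}-c\rangle-P_n(f-S_{\lambda_u}f)-\langle f,S_{\lambda_u}u\rangle_P\big|\le C\eta^{5/4}\|h\|.\tag{10}$$

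*Proof* We drop the subscript $u$ and write $\lesssim$ for inequality up to a constant depending on $M$ and $\kappa$.

Comparison with the distribution $P_n$ gives $\mathrm{KL}(P_n,\nu)+\rho(\|y\|)\le\rho(M\eta)$. So for small $\eta_0$ we have $\|y\|\le M\eta$, $y=\kappa\|a\|a$ and $\|a\|\lesssim\eta^{1/2}$. This proves the first three bounds.

Put $g=w-1=Ba-\langle a,c_\nu-c\rangle$, so that $|g|\le2\|a\|$. Since $P_n(1/w)=1$ and $w\le3/2$,

$$\tfrac29P_ng^2\le P_n(\log w+1/w-1)=\mathrm{KL}(P_n,\nu)\lesssim\eta^{3/2}.$$

The identity $1/w=1-g+g^2/w$ gives

$$\langle h,c_\nu-c\rangle=P_n(f/w)=P_nf-\langle f,Ba\rangle_P+R_1(h),\tag{11}$$

where

$$R_1(h)=-(P_n-P)(f\,Ba)+\langle a,c_\nu-c\rangle P_nf+P_n(fg^2/w).$$

By the definition of $\Omega_n$, the first two terms are $\lesssim n^{-1/2}\|a\|\|h\|$ in absolute value, and $P_nf^2\le\|f\|_P^2+Mn^{-1/2}\|h\|^2$. The third term is at most $4\|a\|(P_ng^2)^{1/2}(P_nf^2)^{1/2}$ in absolute value. Hence

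$$|R_1(h)|\lesssim n^{-1/2}\|a\|\|h\|+\eta^{5/4}\big(\|f\|_P+n^{-1/4}\|h\|\big).\tag{12}$$

Now take $h=(B^*B+\lambda)^{-1}B^*v\in\mathcal N$. Then $f=S_\lambda v$, $\|f\|_P\le\|v\|_P$ and $\|h\|\le\lambda^{-1/2}\|v\|_P$. The definitions of $h$ and $y$ give

$$\langle f,Ba\rangle_P+\lambda\langle h,a\rangle=\langle v,Ba\rangle_P,\qquad\langle h,c_\nu-c\rangle=\langle f,u\rangle_P+\kappa\|a\|\langle h,a\rangle.$$

Substituting in (11), we obtain

$$\langle v,Ba\rangle_P=P_n(S_\lambda v)-\langle v,S_\lambda u\rangle_P+R_1(h)+(\lambda-\kappa\|a\|)\langle h,a\rangle.$$

Since $\lambda\ge\kappa\|a\|$ and $\lambda\ge n^{-1/2}$, the bound (12) gives

$$|R_1(h)|\lesssim(\eta\|a\|^{1/2}+\eta^{5/4})\|v\|_P\lesssim\eta^{5/4}\|v\|_P.$$

The term $(\lambda-\kappa\|a\|)\langle h,a\rangle$ vanishes unless $\kappa\|a\|<\eta=\lambda$, and in that case it is $\lesssim\eta^{3/2}\|v\|_P$ in absolute value. This proves (9).

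For general $h$, (12) gives $|R_1(h)|\lesssim\eta^{5/4}\|h\|$. Inserting (9) with $v=f$ into (11) proves (10). □

*Proof of Theorem 1*

*Step 1: the smoothed process.* Let $V_0=\{\langle h,\bar e\rangle:\|h\|\le1\}$. We claim that for $U=V$ and for $U=V_0$,

$$\gamma\big((S_0-S^{(J)})U\big)\to0\quad\text{as }J\to\infty.\tag{13}$$

For $V$, write each element as a point of a finite $\delta$-net plus a difference of norm at most $\delta$. The contribution of the net tends to zero as $J\to\infty$. The contribution of the differences is small with $\delta$, uniformly in $J$, by Assumption 2. For $V_0$, the left side of (13) is at most $\{P\|(S_0-S^{(J)})\bar e\|^2\}^{1/2}$, which tends to zero.

Let $\delta_n\to0$ with $\delta_n\ge n^{-1/2}$. We have

$$S_\lambda v-S^{(J)}v=(S_\lambda-S_0)S^{(J)}v+S_\lambda(S_0-S^{(J)})v.$$

The first term lies in a fixed finite dimensional space and tends to zero as $\lambda\to0$, uniformly over bounded $v$. Lemma 2 and (13) control the second term. So for every $\varepsilon>0$,

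$$\lim_{J\to\infty}\limsup_{n\to\infty}\Pr\Big\{\sup_{v\in U,\ n^{-1/2}\le\lambda\le\delta_n}\sqrt n\,|P_n(S_\lambda v-S^{(J)}v)|>\varepsilon\Big\}=0.\tag{14}$$

The same holds when $U$ is a single point.

For fixed $J$, the process $\sqrt nP_n(S^{(J)}\cdot)$ converges in law to $Z(S^{(J)}\cdot)$. Together with (13) and (14), this gives the convergence of $Z_n$ in $\ell^\infty(V)$. For fixed $v\in\mathcal S$, the variance of $\sqrt nP_n(v-S^{(J)}v)$ tends to zero with $J$, so (14) also gives $Z_n(v)=\sqrt nP_nv+o_P(1)$. This proves (a).

Similarly, $E\|\sqrt nP_n\{(S_0-S^{(J)})\bar e\}\|^2=P\|(S_0-S^{(J)})\bar e\|^2\to0$. Hence, uniformly over $n^{-1/2}\le\lambda\le\delta_n$,

$$\sup_{v\in V}|\sqrt nP_n(S_\lambda v)-Z_n(v)|=o_P(1),\qquad\sqrt n\,\|P_n(S_\lambda\bar e-S_0\bar e)\|=o_P(1).\tag{15}$$

Finally, the contractions $S_\lambda$ converge strongly to $S_0$, and $V\subseteq\mathcal S$ is totally bounded. Therefore

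$$\sup_{v\in V}\|S_\lambda v-v\|_P\to0\quad\text{as }\lambda\to0.\tag{16}$$

*Step 2: flat slices.* From now on $u=u_\tau$, and all order symbols are uniform over $\|u_\tau\|_P\le\varepsilon_n$. As $\Omega_n=O_P(1)$, it suffices to work on the event $\Omega_n\le M$, where Lemma 3 applies for large $n$.

By (3), $t\mapsto k_n(tu)$ is a maximum of affine functions, and $-\langle u,Ba_{tu}\rangle_P$ is a subgradient at $t$. Apply (9) at $tu$ with $v=u$, and then use (15) and (16). This gives

$$k_n(0)-k_n(u)=\int_0^1\langle u,Ba_{tu}\rangle_P\,\mathrm dt=n^{-1/2}Z_n(u)-\tfrac12\|u\|_P^2+o_P(\eta^2).\tag{17}$$

In the same way, (10) gives

$$c_{\nu_u}-c=P_n(\bar e-S_0\bar e)+P(u\bar e)+o_P(\eta).\tag{18}$$

In particular, $D(\nu_u,P)=O_P(\eta)$.

*Step 3: curved slices.* We use the bound $\rho'(s)\le(s/\kappa)^{1/2}$.

At $\nu=\nu_u$, the number $r$ in Assumption 1(a) is $O_P(\eta)$. The two distances compared there are $O_P(\eta)$ and differ by $o_P(\eta^{3/2})$. Hence

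$$K(P_n,\mathcal F_\tau)\le k_n(u)+o_P(\eta^2).\tag{19}$$

The right side of (19) is $O_P(\eta^{3/2})$. So at $\nu=\hat\nu_\tau$ we have $D(\nu,\mathcal F_\tau)=O_P(\eta)$, and Pinsker's inequality gives $r=O_P(\eta^{3/4})$. Since $r^{3/2}=O_P(\eta^{9/8})$, both distances in Assumption 1(a) are again $O_P(\eta)$. Consequently,

$$K(P_n,\mathcal F_\tau)\ge J_u(\hat\nu_\tau)-o_P(1)\,\eta^{1/2}r^{3/2}.$$

Put $x=D(\hat\nu_\tau,\nu_u)$. By Step 2, $r\le x+O_P(\eta)$, so $\eta^{1/2}r^{3/2}\le O_P(1)(x^2+\eta^2)$. By (4),

$$K(P_n,\mathcal F_\tau)\ge k_n(u)+x^2/4-o_P(1)(x^2+\eta^2).$$

Comparison with (19) shows that $x=o_P(\eta)$ and $K(P_n,\mathcal F_\tau)=k_n(u)+o_P(\eta^2)$. This applies to $\tau_0$ as well. Now (6) follows from (17), and (7) follows from (18). □

*Proof of Corollary 1* (a) The set $V$ is bounded and finite dimensional, so Assumption 2 holds. By (5) and Assumption 1(b), $\hat\theta$ is consistent. Thus $\|u_{\hat\theta}\|_P\le\varepsilon_n$ with probability tending to one, for some $\varepsilon_n\to0$.

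With $h=\sqrt n(\theta-\theta_0)$, the right side of (6) is

$$h'\sqrt nP_n\ell-h'Ih/2+o_P(1+|h|^2).$$

Comparison with $h=0$ shows that $\hat h=\sqrt n(\hat\theta-\theta_0)=O_P(1)$. Comparison with $h=I^{-1}\sqrt nP_n\ell$ then gives the first expansion. The second follows from (7).

(b) Differentiability in quadratic mean gives $c_{Q_\theta}-c=(\theta-\theta_0)'P(s\bar e)+o(|\theta-\theta_0|)$. Assumption 1(a) with $\nu=Q_\theta$ then yields $B^*(s-\ell)=0$, that is, $\ell=S_0s$. The same argument shows that $B^*v=0$ for every nuisance score $v$.

If these scores span a dense subspace of $\mathcal S^\perp$, then $\ell$ is the residual of $s$ after projection on the nuisance tangent space. So it is the efficient score. The closed tangent space is $\mathcal S^\perp\oplus\operatorname{span}\ell$, and the second influence function in (a) is the projection of $\bar e$ on this space. □

*Proof of Theorem 2* (a) Let $\mathcal W$ be the class of all feasible functions $\log w$ in (3), with $\mathcal N=\mathcal H$. By Lemma 1, the supremum in the statement is at most

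$$\epsilon_n=\sup_{g\in\mathcal W}|(P_n-P)g|.$$

The Rademacher average of the functions $w-1$ is at most $1/(2\sqrt n)$. The logarithm is 2-Lipschitz on $[1/2,3/2]$. Symmetrization costs a factor 2 and the contraction principle a factor 4, so $E\epsilon_n\le4/\sqrt n$.

(b) The class $\mathcal W$ is Donsker, by the central limit theorem in $\mathcal H$ and permanence under Lipschitz maps (van der Vaart and Wellner 1996, Theorem 2.10.6). Write $w(R,z)$ for an optimal function in (3).

Since $(\log)''\le-4/9$ on $[1/2,3/2]$, comparison with the midpoint of $(a,b)$ and a maximizer gives

$$K(P,z_F)-\Lambda(P,z_F;a,b)\ge\|w-w_F\|_P^2/9.$$

For $R\in\{P,P_n\}$, the functions $\Lambda(R,z;\cdot)$ and $\Lambda(P,z_F;\cdot)$ differ by at most $\epsilon_n+\|z-z_F\|/4$. Hence $\|w(R,z)-w_F\|_P\to0$ in probability whenever $z\to z_F$ in probability.

Let $z_n$ minimize $K(P,\cdot)$ over $\mathcal F$ up to $1/n$. By (a) and Assumption 3, both $z_n$ and $\hat z_F$ converge to $z_F$ in probability. Formula (3) gives

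$$(P_n-P)\log w(P,\hat z_F)-\tfrac1n\le K(P_n,\mathcal F)-K(P,\mathcal F)\le(P_n-P)\log w(P_n,z_n)+\tfrac1n.$$

By asymptotic equicontinuity, both bounds equal $(P_n-P)\log w_F+o_P(n^{-1/2})$. The same holds for $\mathcal G$, which proves the normal limit. Products of members of the bounded class $\mathcal W$ form a Glivenko–Cantelli class, so $\hat\sigma^2\to\sigma^2$ in probability.

(c) Suppose that $\sigma^2=0$. Since $P(1/w_F)=P(1/w_G)=1$, we get $w_F=w_G$ almost surely, and so everywhere by continuity. The Riemann–Lebesgue lemma and uniqueness of Fourier transforms show that the two pairs $(a,b)$ coincide. So do the two distributions $\nu_*$.

Under $H_0$, the vectors $c_{\nu_*}-z_F$ and $c_{\nu_*}-z_G$ then have the same norm. By the proof of Lemma 1, both have the direction of $a$, and both vanish if $a=0$. Thus $z_F=z_G$, a contradiction. □

*Proof of Theorem 3 and Corollary 2* Put $\Psi_n(v)=2Z_n(v)-\|v\|_P^2$ and $U_n=\{\sqrt nu_\tau:\tau\in\mathcal T_F\}$. Both $U_n$ and $\mathcal C_F$ contain $0$ and lie in the cone generated by the compact set $\overline V$. On this cone, $\Psi_n(v)<0$ when $\|v\|_P>2\sup_V|Z_n|$, and this bound is $O_P(1)$.

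Let $\hat\tau$ minimize $K(P_n,\mathcal F_\tau)$ over $\mathcal T_F$ up to $n^{-2}$. By (5) and Assumption 1(b), $\|u_{\hat\tau}\|_P=o_P(1)$. Then (6) and comparison with $\tau_0$ give $\sqrt n\|u_{\hat\tau}\|_P=O_P(1)$. Applying (6) at $\hat\tau$ and at an approximate maximizer of $\Psi_n$ over $U_n$, we get

$$2n\{K(P_n,\mathcal F_{\tau_0})-K(P_n,\mathcal F)\}=\sup_{U_n}\Psi_n+o_P(1).$$

Bounded parts of the cone are relatively compact. So, uniformly on bounded sets, the points of $U_n$ are within $o(1)$ of $\mathcal C_F$, and conversely. By asymptotic equicontinuity of $Z_n$, we may replace $U_n$ by $\mathcal C_F$. Subtracting the same identity for $\mathcal G$ proves the expansion. Theorem 1(a) and the continuous mapping theorem give the limit law.

In Corollary 2, $\mathcal C_F=\{h'\ell:h\in\mathbb R^k\}$, and $\mathcal C_G$ is the subspace obtained by taking $h$ tangent to $\Theta_0$. Maximizing the two quadratic functions and using Theorem 1(a) gives the result. □

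*Proof of Proposition 1* For small $\varepsilon$, the norm $\|c(\theta,\beta)-c\|$ is bounded below by a positive multiple of $|\theta-\theta_0|+\|\beta\|$. This gives Assumption 1(b).

We have $B^*\ell=\Pi P(s\bar e)$. If $h'\ell=0$, then $h'P(s\bar e)$ lies in the closed range of $L$, which forces $h=0$. So $I$ is nonsingular and $|\theta-\theta_0|=O(r)$.

Put $x=c_\nu-c-(\theta-\theta_0)'P(s\bar e)$. Choosing $\beta$ with $L\beta=x-\Pi x$ gives $D(\nu,\mathcal F_\theta)\le\|\Pi x\|+O(r^2)$. The infimum defining $D(\nu,\mathcal F_\theta)$ can therefore be restricted to $\|\beta\|=O(r)$. For such $\beta$ we have $\|c_\nu-c(\theta,\beta)\|\ge\|\Pi x\|-O(r^2)$. This proves Assumption 1(a). □

*Proof of Proposition 2* By uniqueness of Fourier transforms, $\mathcal S=L^2_0$. Put $v=u_Q-h_Q^2$. Then $Pv=-h_Q^2$, so $u_Q\in L^2_0$. Also

$$\|u_Q\|_P^2=4h_Q^2-4Q^\perp(\mathbb R^d)-h_Q^4\sim4h_Q^2\quad\text{as }h_Q\to0.$$

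We have $Q-P=vP+(v^2P/4+Q^\perp)$, and the measure in parentheses is positive with mass $h_Q^2$. Integrating $\bar e$ gives $\|c_Q-c-B^*u_Q\|\le2h_Q^2$. This proves Assumption 1(a), and (b) follows from $\|u_Q\|_P\le2h_Q$.

If $\sqrt nu_{Q_n}\to v_0$, then $\int\{\sqrt n(\sqrt{\mathrm dQ_n}-\sqrt{\mathrm dP})-\frac12v_0\sqrt{\mathrm dP}\}^2\to0$. By Le Cam's expansion (van der Vaart and Wellner 1996, Lemma 3.10.11), the log-likelihood ratio equals $\sqrt nP_nv_0-\|v_0\|_P^2/2+o_P(1)$. By Theorem 1, so does $n\{K(P_n,P)-K(P_n,Q_n)\}$. □

*Proof of Theorem 4* We may take $\xi_0=0$. Write $c=M_0\chi$ with $M_0=M_{\theta_0}$, and put $\varphi_0=\varphi_{\theta_0}$ and $\delta=\varphi_\theta-\varphi_0$. Let $\mathcal N=\mathcal F_{\theta_0}^\perp$, so that $\Pi z=\mathrm ie^{\mathrm i\varphi_0}\operatorname{Im}(e^{-\mathrm i\varphi_0}z)$.

*Flatness.* In each case we will find $u_\theta\in\mathcal S$ and a real function $\delta_1$ such that, for small $\|u_\theta\|_P$,

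$$B^*u_\theta=\mathrm ic\,\delta_1,\qquad|\delta|\le C\|u_\theta\|_P(1+|t|),\qquad|\delta-\delta_1|\le C\|u_\theta\|_P^2(1+t^2).\tag{20}$$

Since $\operatorname{Im}(e^{-\mathrm i\varphi_\theta}c)=-|M_0|\chi\sin\delta$, the function $\operatorname{Im}(e^{-\mathrm i\varphi_\theta}c_\nu)$ differs from

$$\operatorname{Im}\{e^{-\mathrm i\varphi_0}(c_\nu-c)\}-|M_0|\chi\delta_1$$

by at most $|\delta||c_\nu-c|+\delta^2+|\delta-\delta_1|$. The displayed function has norm $\|\Pi(c_\nu-c)-B^*u_\theta\|$. By Hölder's inequality and $|c_\nu-c|\le2$,

$$\int(1+|t|)^2|c_\nu-c|^2\,\mathrm dW\le\Big\{4\int(1+|t|)^6\,\mathrm dW\Big\}^{1/3}D(\nu,P)^{4/3}.$$

So (20) implies Assumption 1(a), with error $O(r^{5/3})$.

*Identifiability.* With $q=p/(1-p)<1$,

$$\varphi_\theta(t)=t\xi+\sum_{j\ge1}(-1)^{j+1}q^j\sin(jmt)/j,$$

which is real analytic in $t$. Suppose that $D(P,\mathcal F_\theta)=0$. Since $\chi\neq0$ near the origin, $\delta$ vanishes there, and hence everywhere. The linear term identifies $\xi$. If $q>0$, the lowest frequency and its coefficient identify $(q,m)$. Thus $\theta=\theta_0$ in case (a), and $\xi=p=0$ in case (b). The scores defined below are continuous in $\theta$ and vanish at these points. Compactness of $\Theta$ then gives Assumption 1(b).

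*Part (a).* With $f$ fixed, the model for the observation and its component label is differentiable in quadratic mean. Hence so is (8). Let $s$ be its score, $\ell=S_0s$ and $u_\theta=(\theta-\theta_0)'\ell$. With dots for derivatives at $\theta_0$,

$$B^*\ell=\Pi(\dot M\chi)=\mathrm ic\,\dot\varphi.$$

The components of $\dot\varphi$ are $t$, a nonzero periodic function, and $t$ times a nonconstant periodic function. They are linearly independent and analytic, so they remain independent near the origin. Therefore $I$ is nonsingular. Taylor's formula gives (20) with $\delta_1=(\theta-\theta_0)'\dot\varphi$, and the corollaries apply.

Now let $f$ be unimodal. We verify the density condition of Corollary 1(b). By reflection we may assume $m_0>0$. Let $g$ be the density of $P$, let $q_0=p_0/(1-p_0)$, and take $v\in\mathcal S^\perp$. Define the integrable function

$$\psi(x)=\frac1{1-p_0}\sum_{j\ge0}(-q_0)^j(vg)(x-jm_0).$$

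Then $(vg)(x)=(1-p_0)\psi(x)+p_0\psi(x-m_0)$ and $\int\psi=0$. The Fourier transform of $\psi$ is $P(v\bar e)/M_0$, which is real because $B^*v=0$. So $\psi$ is even.

For $x<0$ and $j\ge0$, unimodality gives $g(x-jm_0)\le f(x)$. Hence

$$|\psi(x)|\le\frac{\sqrt{f(x)}}{1-p_0}\sum_{j\ge0}q_0^j\,|v\sqrt g|(x-jm_0),\qquad x<0.$$

By Minkowski's inequality and evenness, $\psi=bf$ for an even function $b\in L^2(f)$ with mean zero.

It follows that $v(X)=E\{b(\epsilon)\mid X\}$, where $\epsilon$ is the symmetric component of $X$, with density $f$. Approximate $b$ in $L^2(f)$ by bounded, even and centred functions $b_j$. The paths $f(1+tb_j)$ have nuisance scores $E\{b_j(\epsilon)\mid X\}$, and these converge to $v$. This proves efficiency.

*Part (b).* Here $\varphi_0=0$. The kernel of $B^*$ consists of the even functions in $L^2_0$, so $\mathcal S$ consists of the odd ones. Put

$$u_\theta=\xi s_0+ps_m,\qquad\delta_1(t)=t\xi+p\sin(tm).$$

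Then $B^*u_\theta=\mathrm ic\,\delta_1$ and $|\delta-\delta_1|\le Cp^2$. The functions $t$ and $\sin(tm)$ are linearly independent near the origin, so $s_0$ and $s_m$ are linearly independent. By compactness of $\mathcal M$, $|\xi|+p\le C\|u_\theta\|_P$. This proves (20).

The set $V$ is a Lipschitz image of $\{(\xi,p,m):|\xi|+p=1,\ p\ge0,\ m\in\mathcal M\}$, so Assumption 2 holds. Theorem 3 applies with

$$\mathcal C_F=\{\xi s_0+ps_m:\xi\in\mathbb R,\ p\ge0,\ m\in\mathcal M\},\qquad\mathcal C_G=\{\xi s_0:\xi\in\mathbb R\}.$$

Maximizing first over $\xi$ and then over $p\ge0$ gives the stated limit. □

## References

Bartolucci, F. (2007). A penalized version of the empirical likelihood ratio for the population mean. *Statistics & Probability Letters*, *77*, 104–110.

Birrell, J., Dupuis, P., Katsoulakis, M. A., Pantazis, Y., Rey-Bellet, L. (2022). $(f,\Gamma)$-divergences: interpolating between $f$-divergences and integral probability metrics. *Journal of Machine Learning Research*, *23*(39), 1–70.

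Bordes, L., Mottelet, S., Vandekerkhove, P. (2006). Semiparametric estimation of a two-component mixture model. *The Annals of Statistics*, *34*, 1204–1232.

Brück, F., Fermanian, J.-D., Min, A. (2023). Distribution free tests for model selection based on maximum mean discrepancy with estimated parameters. arXiv:2305.07549.

Butucea, C., Vandekerkhove, P. (2014). Semiparametric mixtures of symmetric distributions. *Scandinavian Journal of Statistics*, *41*, 227–239.

Carrasco, M., Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory*, *16*, 797–834.

Carrasco, M., Kotchoni, R. (2017). Efficient estimation using the characteristic function. *Econometric Theory*, *33*, 479–526.

Chaussé, P. (2011). Generalized empirical likelihood for a continuum of moment conditions. Working paper, University of Waterloo.

Chernoff, H. (1954). On the distribution of the likelihood ratio. *The Annals of Mathematical Statistics*, *25*, 573–578.

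Donald, S. G., Imbens, G. W., Newey, W. K. (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. *Journal of Econometrics*, *117*, 55–93.

Feuerverger, A., McDunnough, P. (1981). On the efficiency of empirical characteristic function procedures. *Journal of the Royal Statistical Society B*, *43*, 20–27.

Glaser, P., Arbel, M., Gretton, A. (2021). KALE flow: a relaxed KL gradient flow for probabilities with disjoint support. *Advances in Neural Information Processing Systems*, *34*.

Hunter, D. R., Wang, S., Hettmansperger, T. P. (2007). Inference for mixtures of symmetric distributions. *The Annals of Statistics*, *35*, 224–251.

Jiménez-Gamero, M. D., Batsidis, A., Alba-Fernández, M. V. (2016). Fourier methods for model selection. *Annals of the Institute of Statistical Mathematics*, *68*, 105–133.

Kaji, T., Manresa, E., Pouliot, G. (2023). An adversarial approach to structural estimation. *Econometrica*, *91*, 2041–2063.

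Liao, Z., Shi, X. (2020). A nondegenerate Vuong test and post selection confidence intervals for semi/nonparametric models. *Quantitative Economics*, *11*, 983–1017.

Liu, X., Shao, Y. (2003). Asymptotics for likelihood ratio tests under loss of identifiability. *The Annals of Statistics*, *31*, 807–832.

Murphy, S. A., van der Vaart, A. W. (2000). On profile likelihood. *Journal of the American Statistical Association*, *95*, 449–465.

Nesterov, Y., Polyak, B. T. (2006). Cubic regularization of Newton method and its global performance. *Mathematical Programming*, *108*, 177–205.

Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika*, *75*, 237–249.

Qin, J., Lawless, J. (1994). Empirical likelihood and general estimating equations. *The Annals of Statistics*, *22*, 300–325.

Radulović, D., Wegkamp, M. (2000). Weak convergence of smoothed empirical processes: beyond Donsker classes. In *High dimensional probability II* (pp. 89–105). Boston: Birkhäuser.

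Song, R., Kosorok, M. R., Fine, J. P. (2009). On asymptotically optimal tests under loss of identifiability in semiparametric models. *The Annals of Statistics*, *37*, 2409–2444.

Talagrand, M. (2005). *The generic chaining*. Berlin: Springer.

Terjék, D. (2021). Moreau–Yosida $f$-divergences. *Proceedings of the 38th International Conference on Machine Learning*. arXiv:2102.13416.

van der Vaart, A. W. (1998). *Asymptotic statistics*. Cambridge: Cambridge University Press.

van der Vaart, A. W., Wellner, J. A. (1996). *Weak convergence and empirical processes*. New York: Springer.

Vuong, Q. H. (1989). Likelihood ratio tests for model selection and non-nested hypotheses. *Econometrica*, *57*, 307–333.
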